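# ON THE NUMBER OF CRITICAL VALUES IN PARAMETRIC QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A convex quadratic program with $n$ variables and $m$ inequality constraints is considered whose right hand side and linear term depend linearly on one parameter. Given an optimal starting set of constraints, a lexicographic rule finds a piecewise linear optimal solution in at most $U(n,m)$ iterations, degenerate iterations included. Here $U(n,m)$ is a sum of face numbers of a cyclic polytope.

If $m\le n+3$ or $n\le2$, there are strictly convex problems whose solution has exactly $U(n,m)$ linear pieces. As $m\to\infty$, the bound is asymptotically exact for $n=3$, for $n=4$, and for $m-n\le m/\log_2m$. For every other fixed $n$ it is attained up to an explicit factor depending on $n$ only.

AMS (MOS) Subject Classification: 90C31, 90C20, 52B05

Key Words: Quadratic programming, Parametric programming, Degeneracy, Upper bound theorem

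## SIGNIFICANCE AND EXPLANATION

The optimal solution of a parametric convex quadratic program can be described by finitely many linear pieces. Any method that lists them does at least one step per piece, so one would like to know how many there can be.

Regard the parameter as an additional variable. The constraints then define a polyhedron, and each piece runs through one of its faces. It turns out that, on suitable polyhedra, the optimal solution runs through every face of positive dimension. This determines the worst case exactly for strictly convex problems with at most two variables, and for those with nonnegative variables and at most three equations.

## 1. Introduction

Ritter [14] described an active set method for parametric linear and convex quadratic programs. Each iteration adds, deletes or exchanges one constraint. His main theorem says that, even under degeneracy, the method produces a piecewise linear optimal solution after finitely many iterations. It gives no estimate of their number.

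It is now known that each linear piece can be found in polynomial time [8], but that there may be exponentially many pieces [6, 11]. For $m=n$, the examples of Fathi [5] lead through all $2^m$ sets of constraints. Mairal and Yu [9] determined the exact worst case for the Lasso. For fixed $n$, the upper bound theorem of McMullen [10] and the deformed products of Amenta and Ziegler [1] show that the worst case has order $m^k$, where $k=\lfloor (n+1)/2\rfloor$. For $n=2k-1$ these products give about $(m/k)^k$ pieces.

In this paper finiteness is replaced by an explicit bound $U(n,m)$, and the sharpness of this bound is studied. Let $N(n,m)$ be the largest number of pieces that occurs for a strictly convex problem with the parameter in the right hand side only. We prove the following.

- $N(n,m)=U(n,m)$ if $m\le n+3$ or $n\le2$. For instance, $N(2,m)=4m-5$ for $m\ge4$.
- $N(3,m)=\frac32m^2-O(m)$ and $N(4,m)=5m^2-O(m)$. Both agree with $U(n,m)$ up to $O(m)$.
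- $N(n,m)=(1-o(1))2^m$ if $m\to\infty$ and $m-n\le m/\log_2m$.
- For every fixed $n\ge3$, $N(n,m)\ge(2\,k!/k^k-O(1/m))\,U(n,m)$. For odd $n$ this exceeds $(m/k)^k$ asymptotically by the factor $2(2^k-1)$.

Whether the bound is attained, exactly or asymptotically, in the remaining cases is left open.

The ingredients of the upper bound are classical: the perturbation method of Charnes [3], parametric principal pivoting as in Cottle [4], and McMullen's theorem. The new part is the sharpness. It rests on a quadratic analogue of the deformed product of [1], which contains the doubling and tripling effects of [5] and [9] as special cases, and on an example built from quartic polynomials.

Two related questions have been studied. A monotone edge path can visit McMullen's maximal number of vertices of a $d$-polytope with $m$ facets if $m\le d+2$ [7] or $d\le4$ [12], but not in general [13]. Purely combinatorial paths through all faces of a polytope are considered in [2].

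Section 2 fixes the notation and defines the bound. Section 3 contains the algorithm. In Section 4 the extremal problems are constructed and the theorem is proved.

## 2. Formulation of the problem and preliminary results

Let $A$ be an $(m,n)$-matrix with rows $a_i'$, and let $C$ be symmetric and positive semidefinite of rank $\rho$. For $\underline t\le t\le\bar t$, where $\underline t<\bar t$, we consider

$$\min\{(c+tq)'x+\tfrac12x'Cx\mid Ax\le b+tp\}.\tag{2.1}$$

A point $x$ is optimal if and only if there are $u\ge0$ and $s\ge0$ with $s'u=0$ and

$$Cx+A'u=-(c+tq),\qquad Ax+s=b+tp.\tag{2.2}$$

We call $J\subset\{1,\dots,m\}$ a *working set* if

$$M_J=\begin{pmatrix}C&A_J'\\A_J&0\end{pmatrix}$$

is nonsingular. For such a set put $(w_i,z_i)=(u_i,s_i)$ if $i\in J$, and $(w_i,z_i)=(s_i,u_i)$ otherwise. Then (2.2) determines $x$ and the *basic variables* $w$ as affine functions of $t$ and $z$, say

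$$w=g+tf+Dz.\tag{2.3}$$

Their values for $z=0$ are denoted by $x_J(t)$ and $w_J(t)$. If $w_J(t)\ge0$, then $x_J(t)$ solves (2.1), and $J$ is said to be *optimal* at $t$. As in [14], we assume that a working set $J_0$ is given which is optimal at $\underline t$.

**Lemma 1**

Let $J$ be a working set, and let $\triangle$ denote the symmetric difference.

i) $z'Dz\ge0$ for all $z$.

ii) If $D_{ii}=0$, then $D_{il}=-D_{li}$ for all $l$. If in addition $D_{li}\ne0$, exactly one of $i,l$ belongs to $J$.

iii) If the principal submatrix $D_{II}$ is nonsingular, then $J\triangle I$ is a working set.

*Proof:*

Any two solutions $(x,u,s)$ and $(\tilde x,\tilde u,\tilde s)$ of the homogeneous version of (2.2) satisfy

$$s'\tilde u=x'C\tilde x=\tilde s'u .$$

Taking them equal gives $z'Dz=x'Cx\ge0$. Taking $z=e_i$ and $\tilde z=e_l$ gives $D_{il}=D_{li}$ whenever $i,l$ are both in $J$ or both outside $J$. If $D_{ii}=0$, the $i$-th row of the positive semidefinite matrix $D+D'$ vanishes. This proves i) and ii).

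Consider a homogeneous solution in which the nonbasic variables of $J\triangle I$ vanish. Then $z_l=0$ for $l\notin I$ and $D_{II}z_I=w_I=0$. Hence the solution is zero, which proves iii). ∎

For $m>d$ let $\varphi_j(d,m)$ be the number of faces with $j$ vertices of the cyclic $d$-polytope with $m$ vertices, where $\varphi_0=1$. For $m\le d$ put $\varphi_j(d,m)=\binom mj$. We define

$$U(n,m)=\sum_{j=0}^{n}\varphi_j(n+1,m).$$

For $m\ge n+2$, the $h$-vector of the cyclic polytope [15, Chapter 8] gives

$$U(n,m)=\sum_{i=0}^{n+1}(2^i-1)h_i,\qquad h_i=h_{n+1-i}=\binom{m-n-2+i}{i}\quad\Big(i\le\frac{n+1}2\Big).$$

In particular, $U(1,m)=m+1$ and $U(2,m)=4m-5$. For fixed $n$,

$$U(n,m)=c_n\frac{m^k}{k!}+O(m^{k-1}),\qquad c_{2k-1}=2^k-1,\quad c_{2k}=3\cdot2^k-2.\tag{2.4}$$

McMullen's theorem [10] states that a $d$-polytope with at most $m$ vertices has at most $\varphi_j(d,m)$ faces of dimension $j-1$. To apply it, call a set of constraints *exact* if their gradients are linearly independent and there is a feasible point at which precisely these constraints are active.

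**Lemma 2**

A system of $m$ linear inequalities in $d$ variables has at most $\varphi_j(d,m)$ exact sets with $j$ elements, $0\le j\le d$.

*Proof:*

We may assume that $m>d$ and that an exact set exists. Then there is a strictly feasible point. Taking it as the origin, we write the system as $v_i'\xi\le1$.

Exact sets remain exact under small changes of the $v_i$, so we may assume that these points are in general position. Let $J\neq\emptyset$ be exact, and let $\xi$ be a point with active set $J$. The hyperplane $\{v\mid v'\xi=1\}$ supports the convex hull of the $v_i$ in a simplex whose vertices are the $v_i$, $i\in J$. The assertion now follows from McMullen's theorem. ∎

## 3. An algorithm with a bounded number of iterations

Replace $b_i$ by $b_i+\varepsilon^i$ for $i\notin J_0$, and replace $c$ by $c-\sum_{i\in J_0}\varepsilon^ia_i$. This adds $e(\varepsilon)=(\varepsilon,\dots,\varepsilon^m)'$ to the right hand side of (2.3) for $J_0$. The equations for any other working set arise from those for $J_0$ by multiplication with a nonsingular matrix $R$. Therefore they become

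$$w=g+Re(\varepsilon)+tf+Dz.\tag{3.1}$$

In the rest of this section $w_J(t)$ refers to (3.1).

**Lemma 3**

Let $\varepsilon>0$ be sufficiently small. For every working set $J$ and every $t$, at most one component of $w_J(t)$ vanishes. If the $i$-th one does, then $f_i\ne0$.

*Proof:*

The rows $R_i$ of $R$ are linearly independent. Thus none of the finitely many polynomials

$$g_i+R_ie(\varepsilon),\qquad \frac{g_i+R_ie(\varepsilon)}{f_i}-\frac{g_l+R_le(\varepsilon)}{f_l}\quad(i\ne l,\ f_if_l\ne0)$$

is identically zero. For small $\varepsilon>0$ none of them vanishes. ∎

No numerical value of $\varepsilon$ is needed. The algorithm only compares polynomials in $\varepsilon$, and for small $\varepsilon$ this is a lexicographic comparison of coefficients.

We start with $t_0=\underline t$ and $J_0$. The $j$-th cycle uses (3.1) for $J=J_j$.

**Step 1**

Let $t_{j+1}$ be the largest $t\le\bar t$ with $w_J(t)\ge0$. If $t_{j+1}=\bar t$, stop. Otherwise let $i$ be the index of the vanishing component of $w_J(t_{j+1})$. Go to Step 2 if $D_{ii}>0$, and to Step 3 if $D_{ii}=0$.

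**Step 2**

Set $J_{j+1}=J\triangle\{i\}$ and begin the next cycle.

**Step 3**

If $D_{li}\ge0$ for all $l$, stop. Otherwise choose $l$ with $D_{li}<0$ so that

$$\zeta=\frac{(w_J(t_{j+1}))_l}{-D_{li}}$$

is minimal. Set $J_{j+1}=J\triangle\{i,l\}$ and begin the next cycle.

By Lemma 1, Step 2 adds or deletes one constraint, and Step 3 exchanges one.

**Lemma 4**

Every $J_j$ is a working set, $t_j<t_{j+1}$, and $w_{J_j}(t)>0$ for $t_j<t<t_{j+1}$. The number of cycles is at most $U(n,m)$ and at most $U(m-n+\rho,m)$.

*Proof:*

We show by induction that $J_j$ is a working set with $w_{J_j}(t)>0$ for $t$ slightly larger than $t_j$. For $j=0$ this holds because $e(\varepsilon)>0$.

In Step 1 we have $f_i<0$, and the $i$-th equation of (3.1) reads

$$w_i=(t-t_{j+1})f_i+\sum_lD_{il}z_l.\tag{3.2}$$

In Step 2 the new basic variable is $z_i=-(t-t_{j+1})f_i/D_{ii}$, which increases with $t$. The other basic variables are positive at $t_{j+1}$.

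In Step 3 the submatrix of $D$ belonging to $\{i,l\}$ has determinant $D_{li}^2>0$. Thus $J_{j+1}$ is a working set. Its basic solution at $t_{j+1}$ is obtained from (3.1) with $z=\zeta e_i$, and it is nonnegative by the choice of $l$. The basic variable $z_l$ vanishes there, and by Lemma 3 no other one does. Since $D_{il}>0$, equation (3.2) shows that $z_l=-(t-t_{j+1})f_i/D_{il}$ increases with $t$. This completes the induction.

If the algorithm continues after the $j$-th cycle, $J_j$ is not optimal for any $t>t_{j+1}$. Hence no working set is repeated.

Fix $J=J_j$ and $t\in(t_j,t_{j+1})$. The point $(x_J(t),t)$ shows that $J$ is an exact set of the perturbed system $Ax-tp\le b$ in $n+1$ variables. As $|J|\le n$, Lemma 2 gives the first bound.

For the second bound let the columns of $Z$ be a basis of the null space of $C$. Since $M_J$ is nonsingular, $Z'A_J'$ has rank $n-\rho$. Thus, with the perturbed $c$,

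$$L=\{(u,t)\mid Z'(A'u+c+tq)=0\}$$

has dimension $m-n+\rho+1$, and the functions $u_i$, $i\notin J$, are independent on $L$. The multipliers at $t$ show that the complement of $J$ is an exact set of the system $u\ge0$ on $L$. It has at most $m-n+\rho$ elements, so Lemma 2 applies again. ∎

## 4. Problems with the largest number of critical values

It is convenient to work first with problems

$$\min\{(c+\lambda q)'x+\tfrac12x'Cx\mid Ax\le b\},\qquad x\in\mathbb R^d,\quad\lambda\in\mathbb R,\tag{4.1}$$

in which $C$ is positive definite. Let $x$ be optimal for $\lambda$, with multipliers $u$ and active set $J$. We call $(x,u,\lambda)$ a *regular point* if the $a_i$, $i\in J$, are linearly independent and $u_i>0$ for $i\in J$. In this case the problem is said to *visit* $J$.

A regular point is determined by $J$ and $\lambda$, and it depends affinely on $\lambda$. It remains regular, with the same active set, under small changes of $\lambda$ and of the data.

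An affine function

$$\psi(x,u,\lambda)=\omega'x+\gamma'u+\alpha\lambda+\beta$$

is said to *split* $J$ if there is a regular point with active set $J$ at which $\psi=0$ and the derivative of $\psi$ along the optimal solution is not zero. A family of sets is *split* if a single function splits all its members.

The next lemma uses such a function as the parameter of a second problem.

**Lemma 5**

Suppose that a problem (4.1) with $d$ variables and $m$ constraints has a split family $\mathcal J$. Suppose that a second one, with $\bar d$ variables and $\bar m$ constraints, visits the family $\bar{\mathcal J}$. Then there is a problem (4.1) with $d+\bar d$ variables and $m+\bar m$ constraints which visits all disjoint unions $J\cup\bar J$ with $J\in\mathcal J$ and $\bar J\in\bar{\mathcal J}$. If $\bar{\mathcal J}$ is split, so is the family of these unions.

*Proof:*

Let $\psi$ split $\mathcal J$, and mark the data and variables of the second problem by bars. For small $\varepsilon>0$ minimize

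$$(c+\lambda q)'x+\tfrac12x'Cx+\varepsilon^2(\bar q'\bar x)(\omega'x+\alpha\lambda+\beta)+\varepsilon^3\big(\bar c'\bar x+\tfrac12\bar x'\bar C\bar x\big)$$

subject to

$$Ax+\varepsilon^2(\bar q'\bar x)\gamma\le b,\qquad\bar A\bar x\le\bar b .$$

The Hessian is positive definite, since $C$ has the Schur complement $\varepsilon^3\bar C-\varepsilon^4(\omega'C^{-1}\omega)\bar q\bar q'$.

With multipliers $u$ and $\varepsilon^3\bar u$, stationarity with respect to $\bar x$ becomes

$$\bar C\bar x+\bar c+\bar A'\bar u+\varepsilon^{-1}\psi(x,u,\lambda)\,\bar q=0 .$$

Let $(\bar x,\bar u,\bar\lambda)$ be a regular point with active set $\bar J$. Set $u_i=0$ for $i\notin J$, and determine $(x,u_J,\lambda)$ from

$$\begin{aligned}
Cx+A_J'u_J+\lambda q&=-c-\varepsilon^2(\bar q'\bar x)\omega,\\
A_Jx&=b_J-\varepsilon^2(\bar q'\bar x)\gamma_J,\\
\psi(x,u,\lambda)&=\varepsilon\bar\lambda .
\end{aligned}\tag{4.2}$$

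The first two lines have a one-dimensional kernel, spanned by the direction of the optimal solution. The linear part of $\psi$ does not vanish on it. Thus (4.2) is a nonsingular system whose matrix does not depend on $\varepsilon$.

As $\varepsilon\to0$, its solution tends to the regular point at which $\psi$ splits $J$. Hence all required strict inequalities hold for small $\varepsilon$. The matrix of the active gradients is block triangular and has full row rank. We have obtained a regular point with active set $J\cup\bar J$, and one $\varepsilon$ serves for all the finitely many pairs.

Now let $\bar\psi$ split $\bar{\mathcal J}$. The function

$$\bar\psi\big(\bar x,\bar u,\varepsilon^{-1}\psi(x,u,\lambda)\big)$$

is affine in the variables, the multipliers and the parameter of the new problem. Let $\bar\lambda$ vary near the value at which $\bar\psi$ splits $\bar J$. The point constructed above depends affinely on $\bar\lambda$. By the last line of (4.2) it is not constant. As it is determined by $\lambda$, the parameter $\lambda$ is a nonconstant affine function of $\bar\lambda$. Therefore the displayed function splits $J\cup\bar J$. ∎

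We call the problem of Lemma 5 a *product*. The following three lemmas supply the factors.

**Lemma 6**

i) For $m\ge1$ there is a problem (4.1) with $m$ variables and $m$ constraints for which the family of all subsets is split.

ii) For $m\ge2$ there is one with $m-1$ variables and $m$ constraints for which the family of all proper subsets is split.

*Proof:*

For $\min\{\lambda x+\frac12x^2\mid x\ge0\}$ the function $x+u-1$ splits both subsets. Repeated application of Lemma 5 gives i).

In the resulting problem $A$ is nonsingular, because the set of all constraints is visited. Taking the slacks as variables, we may assume that the constraints are $x\ge0$. Then

$$u=Cx+c+\lambda q .$$

After a shift of $\lambda$, the set of all constraints is visited at $\lambda=0$. This means that $c>0$.

Now minimize $\mu q'x+\frac12x'Cx$ over the simplex $\{x\ge0,\ c'x=1\}$, with parameter $\mu$. In affine coordinates on the hyperplane $c'x=1$ this is a problem (4.1) with $m-1$ variables. Its stationarity condition is

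$$u=Cx+\theta c+\mu q ,$$

where the multiplier $\theta=c'(u-Cx-\mu q)/c'c$ is an affine function of $(x,u,\mu)$.

Let $(x,u,\lambda)$ be a regular point of the former problem whose active set is a proper subset. Then $c'x>0$. Dividing $(x,u,\lambda,1)$ by $c'x$ gives a regular point $(x,u,\mu,\theta)$ of the new problem with the same active set. The affine function

$$\omega'x+\gamma'u+\alpha\mu+\beta\theta$$

takes there the value $\theta\psi$, where $\psi$ is the value of the former splitting function. Among the regular points with the given active set it is therefore zero at one and nonzero at others. Since it is affine in $\mu$ on these points, it splits the set. ∎

The problem in ii) will be called a *simplex*, and for $m=2$ a *segment*.

**Lemma 7**

For $m\ge3$ there is a problem (4.1) with two variables and $m$ constraints whose feasible set is an $m$-gon and for which the family of the active sets of all $2m+1$ nonempty faces is split.

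*Proof:*

Put $r=m-1$ and take the convex hull of the points $(i,i^2)$, $i=0,\dots,r$. Move the origin to an interior point with first coordinate $r-\frac12$. The constraints become

$$\sigma_ix_1-x_2\le b_i\quad(i=1,\dots,r),\qquad-\sigma_mx_1+x_2\le b_m .$$

Here $b>0$, $0<\sigma_1<\dots<\sigma_r$ and $\sigma_1<\sigma_m<\sigma_r$. The $x_2$-axis crosses the edges $r$ and $m$.

For the objective function $\frac12x'x-\lambda x_2$, stationarity means

$$x_1+\sum_{i\le r}\sigma_iu_i-\sigma_mu_m=0,\qquad \lambda=x_2-\sum_{i\le r}u_i+u_m .$$

On edge $i\le r$, at points with $x_1<0$, this gives

$$u_i=-x_1/\sigma_i,\qquad\lambda=-b_i-(1+\sigma_i^2)u_i .$$

On edge $m$, at points with $x_1>0$, it gives

$$u_m=x_1/\sigma_m,\qquad\lambda=b_m+(1+\sigma_m^2)u_m .$$

Every vertex except the highest has $x_1<0$, and at each vertex the conditions have a one-parameter family of positive solutions $u$. Thus, as $\lambda$ increases, the problem visits

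$$\{1,m\},\ \{1\},\ \{1,2\},\ \{2\},\ \dots,\ \{r\},\ \emptyset,\ \{m\},\ \{r,m\}.$$

The multipliers are continuous in $\lambda$. Set

$$\psi=-\lambda-\sum_{i\le r}\gamma_iu_i+\gamma_mu_m .$$

On edge $i\le r$ we have $\psi=b_i+(1+\sigma_i^2-\gamma_i)u_i$. On edge $m$ we have $\psi=-b_m+(\gamma_m-1-\sigma_m^2)u_m$. Choose each $\gamma_i$ so that $\psi$ vanishes at a regular point on edge $i$. Then $\psi$ passes from negative to positive values on every edge. By continuity it passes from positive to negative values on each interval between two consecutive edges.

It remains to treat the first and the last set. On the edges $m$ and $r$ the multiplier takes all small positive values, so $\gamma_m$ and $\gamma_r$ may be chosen arbitrarily large.

On $\{1,m\}$ the multiplier $u_m$ runs through $(0,\infty)$. The function $\psi$ is negative for $u_m=0$ and has the slope

$$\gamma_m-1+(1-\gamma_1)\sigma_m/\sigma_1$$

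with respect to $u_m$. We choose $\gamma_m$ so large that this is positive.

On $\{r,m\}$ the multiplier $u_r$ runs through $(0,\infty)$. The function $\psi$ is positive for $u_r=0$ and has the slope

$$1-\gamma_r+(\gamma_m-1)\sigma_r/\sigma_m$$

with respect to $u_r$. We finally choose $\gamma_r$ so large that this is negative. ∎

In a product of two polygons every constraint belongs to only one factor. In the next example almost all constraints play both roles, which doubles the number of visited sets asymptotically.

**Lemma 8**

For $m\ge5$ there is a problem (4.1) with four variables and $m$ constraints which visits all sets $I\cup K$ with

$$I\in\big\{\{i\},\{i,i+1\}\big\},\qquad K\in\big\{\{l\},\{l,l+1\}\big\},\qquad 1\le i,\quad i+3\le l\le m-1 .$$

These are $4\binom{m-3}2$ sets, of which $\binom{m-3}2$ have four elements.

*Proof:*

Let $T$ be large, $\theta_j=T^{2j}$ and $\kappa=T^{-3}$. The variables are the coefficients $\tau,v_2,v_1,v_0$ of

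$$P(\theta)=\theta^4-\tau\theta^3+v_2\theta^2-v_1\theta+v_0 .$$

The constraints are $P(\theta_j)\ge0$ for $j=1,\dots,m$. Any four of their gradients are linearly independent. For small $\eta>0$ we minimize

$$\lambda\tau+v_0-\kappa\tau v_1+\kappa v_2^2+\frac\eta2(v_0^2+v_1^2)+\frac{\kappa^2}\eta\tau^2 .$$

This function is strictly convex. Stationarity with respect to $\tau$ only determines $\lambda$. The remaining conditions are

$$\sum u_j=1+\eta v_0,\qquad\sum u_j\theta_j=\kappa\tau-\eta v_1,\qquad\sum u_j\theta_j^2=2\kappa v_2 .\tag{4.3}$$

Put $J=I\cup K$. We need a solution of (4.3) and of $P(\theta_j)=0$, $j\in J$, with $u$ positive exactly on $J$ and $P(\theta_j)>0$ for $j\notin J$.

It suffices to find one for $\eta=0$, because these linear equations in $(\tau,v,u_J)$ then have full row rank. Indeed, for $|J|\ge3$ the equations (4.3) can be solved for $u_J$ with arbitrary right hand sides, and the equations for $P$ are independent. For $|J|=2$ they can be solved for one multiplier, $\tau$ and $v_2$, after which the equations for $P$ can be solved for $v_0$ and $v_1$.

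So let $\eta=0$ and $a=\theta_l$. We prescribe $P$ by its four roots. Then $\tau$ is their sum and $v_2$ is their second elementary symmetric function. Two of the roots are $\theta_i,2\theta_i$ if $I=\{i\}$, and $\theta_i,\theta_{i+1}$ otherwise. They are at most $a/T^4$. Set $u_j=y_0/|I|$ for $j\in I$.

*Case 1:* $K=\{l,l+1\}$.

The other roots are $a$ and $T^2a$. As $T\to\infty$,

$$\kappa\tau=(1+o(1))\,a/T,\qquad2\kappa v_2=(2+o(1))\,a^2/T .$$

Set $u_l=y_1/T$ and $u_{l+1}=y_2/T^5$. Divide the equations (4.3) by $1$, $a/T$ and $a^2/T$, respectively. The resulting linear system converges to

$$y_0=1,\qquad y_1=1,\qquad y_1+y_2=2 .$$

This is nonsingular and has a positive solution.

*Case 2:* $K=\{l\}$.

The other roots are $a$ and $\zeta a$, where $\zeta$ is unknown. Set $u_l=\kappa y_1$. Divide the equations (4.3) by $1$, $\kappa a$ and $\kappa a^2$, respectively. The resulting system is linear in $(y_0,y_1,\zeta)$. Since the two small roots are at most $\kappa a/T$, it converges to

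$$y_0=1,\qquad y_1=1+\zeta,\qquad y_1=2\zeta .$$

This is nonsingular and has the solution $(1,2,1)$.

In both cases the multipliers are positive for large $T$. The two small roots enclose no node $\theta_j$ in their open interval, and the same holds for the two large roots. Thus $P(\theta_j)>0$ for $j\notin J$. We first choose $T$, and then $\eta$, so that all the finitely many sets are visited. ∎

We now return to (2.1). Let $N(n,m)$ be the largest number of linear pieces needed to describe the optimal solution of a problem (2.1) that has $n$ variables and $m$ constraints, has a positive definite $C$ and $q=0$, and is feasible throughout $[\underline t,\bar t]$.

**Lemma 9**

If a problem (4.1) with $n+1$ variables and at most $m$ constraints visits $M$ sets with at most $n$ elements each, then $N(n,m)\ge M$.

*Proof:*

By adding constraints $0'x\le1$ we may assume that there are exactly $m$ constraints. After a small change of $q$, which preserves the regular points, we have $q\notin\operatorname{span}\{a_i\mid i\in J\}$ for each of the $M$ sets $J$.

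Let the columns of $B$ be a basis of $q^\perp$, and put $y=C^{-1}q/(q'C^{-1}q)$. Write $x=B\xi+ty$, so that $t=q'x$, and consider

$$\min\{c'B\xi+\tfrac12\xi'B'CB\xi\mid AB\xi\le b-tAy\}.\tag{4.14}$$

This is a problem of the required type in $n$ variables. We have $B'q=0$ and $B'Cy=0$. Hence a regular point of (4.1) with active set $J$ gives an optimal solution of (4.14) for $t=q'x$, with the same slacks and multipliers. The rows $a_i'B$, $i\in J$, are linearly independent. Therefore $J$ is the active set of the unique optimal solution on an open interval of values of $t$.

Choose a closed subinterval of positive length for each $J$, and let $[\underline t,\bar t]$ be the convex hull of these subintervals. By convexity, (4.14) is feasible on it. In the interior of one linear piece the active set is constant, because a nonnegative affine slack either vanishes identically there or is positive. Hence at least $M$ pieces are needed. ∎

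The preceding lemmas give the main result.

**Theorem**

Let $C$ be symmetric and positive semidefinite of rank $\rho$, and let a working set be given which is optimal for (2.1) at $\underline t$. The algorithm, with $\varepsilon$ set to zero in its output, determines values $\underline t=t_0\le t_1\le\dots\le t_\nu$ and working sets $J_0,\dots,J_{\nu-1}$. Each of these sets arises from its predecessor by adding, deleting or exchanging one constraint. Moreover:

i) $x_{J_j}(t)$ is an optimal solution of (2.1) for $t_j\le t\le t_{j+1}$.

ii) Either $t_\nu=\bar t$, or (2.1) has no optimal solution for $t>t_\nu$.

iii) $\nu\le\min\{U(n,m),\,U(m-n+\rho,m)\}$. In particular, $N(n,m)\le U(n,m)$.

The bound $U(n,m)$ is sharp in the following sense.

iv) If $m\le n+3$ or $n\le2$, then $N(n,m)=U(n,m)$.

v) For fixed $n\ge3$, $k=\lfloor(n+1)/2\rfloor$ and $m\to\infty$,

$$N(n,m)\ge\Big(\frac{2\,k!}{k^k}-O(1/m)\Big)\,U(n,m).$$

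In particular, $N(n,m)=U(n,m)-O(m)$ for $n=3$ and $n=4$.

vi) If $m\to\infty$ and $m-n\le m/\log_2m$, then $N(n,m)$ and $U(n,m)$ are both $(1-o(1))2^m$.

*Proof:*

For small $\varepsilon$ the sets $J_j$ do not depend on $\varepsilon$, and the $t_j$ are polynomials in $\varepsilon$. By continuity, $J_j$ is optimal for the unperturbed problem at the limits of $t_j$ and $t_{j+1}$, and hence between them. This proves i).

If the algorithm stops in Step 3, Lemma 1 gives $D_{il}\le0$ for all $l$. Then (3.2), taken at $\varepsilon=0$, has no nonnegative solution for $t>t_\nu$. This proves ii).

The bound on $\nu$ is Lemma 4. A strictly convex problem which is feasible at $\underline t$ has an optimal working set there, namely the support of a multiplier vector of minimal support. Thus $N(n,m)\le U(n,m)$, and iii) follows.

For the lower bounds we construct problems (4.1) with $n+1$ variables and apply Lemma 9. Part iv) splits into five cases.

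- If $m\le n+1$, take Lemma 6 i) and add $n+1-m$ unconstrained variables that enter the objective function through their squares. All subsets are visited.
- If $m=n+2$, the cyclic polytope is a simplex, and Lemma 6 ii) applies.
- If $m=n+3$, the proper faces of the cyclic $(n+1)$-polytope are the sets containing neither all odd nor all even indices [15, Chapter 6]. The product of two simplices with $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$ constraints has $n+1$ variables and visits all these sets.
- If $n=1$ and $m\ge5$, the $m$-gon visits $m+1$ sets with at most one element.
- If $n=2$ and $m\ge6$, the product of a segment and an $(m-2)$-gon visits $3(2m-3)$ sets. Of these, $2(m-2)$ have three elements, and $4m-5$ remain.

To prove v), put $r=\lfloor(m-2)/k\rfloor$. Form the product of $k-2$ polygons with $r$ constraints each and, as the last factor, the problem of Lemma 8 with $2r$ constraints. The last factor need not be split. The product has $2k$ variables and visits

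$$4(2r+1)^{k-2}\binom{2r-3}2$$

sets, of which $r^{k-2}\binom{2r-3}2$ have $2k$ elements. If $n=2k$, we put a segment in front. This multiplies the first number by $3$, and it leaves twice the second number of sets with $2k+1$ elements. In either case

$$N(n,m)\ge2c_nr^k-O(r^{k-1}).$$

Comparison with (2.4) gives v). For $n=3$ and $n=4$ we have $k=2$ and $2\,k!/k^k=1$.

In vi) we may assume, by iv), that $\ell=m-n-1\ge1$. Take the product of $\ell$ simplices whose numbers of constraints $m_1,\dots,m_\ell$ are as equal as possible and add up to $m$. It has $m-\ell=n+1$ variables, so

$$N(n,m)\ge\prod_i(2^{m_i}-1)-\prod_im_i\ge2^m\big(1-\ell\,2^{-\lfloor m/\ell\rfloor}\big)-(m/\ell)^\ell .$$

Since $\ell\le m/\log_2m$, we have $\ell\,2^{-\lfloor m/\ell\rfloor}\le2/\log_2m$ and $(m/\ell)^\ell=2^{o(m)}$. Together with $N(n,m)\le U(n,m)\le2^m$, this proves vi). ∎
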